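# The Computational Price of Variance-Dependent Risk Bounds in Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment penalization yields excess risk bounds that shrink with the variance $\mathcal V^*$ of the optimal loss, but it requires more than empirical risk minimization (ERM). We determine how much of this gain is available to a learner that runs ERM on $T$ reweightings of its $m$ training points and outputs a mixture of the answers. Consider bounded losses with uniform covering numbers at most $(A/\varepsilon)^d$, where $2\le d\le m$, and at least as many test points as training points. At constant confidence and up to logarithmic factors, the minimax full-sample excess risk of such learners is
$$\sqrt{d/m}\,\Big((\mathcal V^*)^{1/(d+2)}+\min\{T,m\}^{-1/d}\Big).$$
Moment penalization attains $\sqrt{d\mathcal V^*/m}+d/m$, again up to logarithms. Under standard hardness assumptions, a gap remains for all polynomial-time learners. If one-way functions exist, there are linear-loss problems in which ERM takes linear time, moment penalization has rate $m^{-1+\epsilon}$, and no polynomial-time learner beats $(m\log m)^{-1/2}$. Under the planted clique conjecture, a polynomial gap occurs in a simple subset selection problem.

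## 1 Introduction

In transductive learning, a fixed sample of $N$ points is split at random into $m$ labeled and $u$ unlabeled points [Vapnik, 1998]. [Zhu *et al.*, 2025] gave two kinds of problem-dependent risk bounds for this setting. Their bounds for ERM improve when the best hypothesis has small loss. Their bounds for moment penalization improve under the weaker condition that this loss has small variance $\mathcal V^*$. For a VC-type class of dimension $d$ with $\mathcal V^*=0$, the rate drops from $\sqrt{d/m}$ to about $d/m$.

The second improvement requires a different optimization problem. The variance penalty can destroy the structure that makes ERM tractable, which has been an obstacle since the method was proposed [Maurer and Pontil, 2009]. The main remedy replaces the penalty by a worst case over reweightings of the sample [Duchi and Namkoong, 2019]. For a convex problem, this gives a convex program. For any other problem, the resulting game can be solved over mixtures of hypotheses by calling weighted ERM repeatedly. This raises the question studied here:

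*If ERM is easy, are variance-dependent rates easy too?*

We show that in general they are not, and we identify the rate that reweighting does achieve. Our contributions are the following.

1. For bounded VC-type classes with exponent $d\ge2$, we give a learner that uses $T$ weighted ERM calls. Up to logarithms, it attains the rate
$$\Psi(V,T)=\sqrt{d/m}\,\big(V^{1/(d+2)}+\min\{T,m\}^{-1/d}\big)\quad\text{at }V=\mathcal V^*. \tag{1}$$

2. For $u\ge m\ge d$, we prove a lower bound, matching up to logarithms, for every learner that outputs a mixture of weighted ERM solutions. If $d\ge\log m$, no number of calls improves on the worst-case rate of plain ERM by more than a constant, even when $\mathcal V^*=0$.

3. Assuming one-way functions or hardness of planted clique, both against polynomial-size circuits, we prove polynomial gaps between moment penalization and all polynomial-time learners. The loss is linear, ERM is a single scan, and the learner may leave the class.

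## 2 Related Work

Variance penalization goes back to [Maurer and Pontil, 2009]. [Duchi and Namkoong, 2019] introduced its robust reformulation, and [Foster and Syrgkanis, 2023; Xu and Zeevi, 2024] obtained localized rates. Localized transductive bounds appear in [Tolstikhin *et al.*, 2014; Zhu *et al.*, 2025; Yang, 2026]. These works give statistical guarantees for the minimizer of an objective. We know of no earlier lower bound on the variance-dependent rate attainable from ERM calls.

[Chen *et al.*, 2017] solve robust problems with a weighted optimization oracle and output mixtures. In contextual bandits, [Wang *et al.*, 2024] obtain oracle efficiency by replacing the sample variance with another penalty. [Hazan and Koren, 2016] prove limits on optimization oracles in online learning.

The entropy exponent $2d/(d+2)$ of convex hulls is classical [Ball and Pajor, 1990; van der Vaart and Wellner, 1996]. The exponent $1/2+1/d$ also occurs in discrepancy theory [Matoušek, 1995] and greedy approximation [Siegel and Xu, 2022]. Our search procedure is the center-of-gravity method [Levin, 1965; Newman, 1965] with a Gaussian reference measure. Its analysis uses the link between entropy and small-ball probabilities [Kuelbs and Li, 1993].

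Tradeoffs between time and sample size are known under cryptographic and planted clique assumptions [Decatur *et al.*, 1999; Berthet and Rigollet, 2013]. In those examples the hard step is fitting the class to the data, whereas here that step is trivial. Our conversion of bits into samples follows [Ma and Wu, 2015; Brennan *et al.*, 2018].

## 3 Preliminaries

### 3.1 Notations

The population is $\mathbf z_1,\dots,\mathbf z_N$, with $N=m+u$ and $m\ge2$. The training set $S$ is a uniformly random $m$-subset of $[N]$. We write $E_N$ and $\hat E_m$ for averages over $[N]$ and $S$.

Losses lie in $[-1,1]$. We identify $\mathbf w\in\mathcal W$ with its loss vector $f=(\ell(\mathbf w;\mathbf z_i))_{i\le N}$, and assume that the set $\mathcal F$ of these vectors is closed. Let $f^*$ minimize $E_Nf$ over $\mathcal F$, and put
$$\mathcal V^*=E_N(f^*-E_Nf^*)^2.$$
If there are several minimizers, we take one of least variance.

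A mixture $\pi$ of hypotheses has an average loss vector $h\in\operatorname{conv}\mathcal F$. Its full-sample excess risk is
$$\mathcal E_N(\pi)=E_Nh-E_Nf^*.$$
For a single hypothesis, this is the quantity bounded in Theorems 7 and 8 of [Zhu *et al.*, 2025].

Throughout, $\delta\in(0,1/2)$ and $L=\log(m/\delta)$. We fix $A\ge2$. Constants $C,C_0,C_1$ depend only on $A$, while $c>0$ and $m_0$ are absolute.

**Definition 1** (VC-type class). A problem has *exponent $d$* if $\mathcal N(\varepsilon,\mathcal F,L_2(Q))\le(A/\varepsilon)^d$ for all $\varepsilon\in(0,1]$ and all probability measures $Q$ on $[N]$. Here $\mathcal N$ is the covering number, with centers in $\mathcal F$.

**Definition 2** (Reweighting learner). A *reweighting learner with budget $T$* adaptively chooses at most $T$ probability vectors $q$ on $S$. For each one, an oracle returns a minimizer of $\sum_{i\in S}q_i\ell(\mathbf w;\mathbf z_i)$ and its training losses. Ties are broken by a fixed order. The learner outputs a mixture of the returned hypotheses. It may randomize and compute without limit, but it has no other access to $\mathcal W$.

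### 3.2 Moment Penalization as a Benchmark

The following is a transductive form of the bound of [Maurer and Pontil, 2009]. All proofs are in the Appendix.

**Proposition 1.** *Suppose that $\mathcal F$ has a $(1/m)$-cover of size $M$ in the supremum norm, and let $\Lambda=\log(Mm/\delta)$. Let $\hat{\mathbf w}_{\rm MP}$ minimize $\hat E_mf+C_0\sqrt{\Lambda\widehat{\operatorname{Var}}(f)/m}$, where $\widehat{\operatorname{Var}}$ is the training variance. With probability at least $1-\delta$,*
$$\mathcal E_N(\hat{\mathbf w}_{\rm MP})\le C\big(\sqrt{\mathcal V^*\Lambda/m}+\Lambda/m\big).$$

For a finite class, $M\le|\mathcal W|$. For exponent $d$, we have $M\le(Am\sqrt N)^d$.

## 4 Upper Bounds for Reweighted Empirical Risk Minimization

We first state a risk bound that holds over the convex hull. We then show how to minimize it with few oracle calls.

### 4.1 Absolute Deviation Penalty and Barycenter Search

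For $k\in\{1,\dots,m\}$, define
$$s_k=\tfrac12\sqrt{k/m},\qquad a_k=k^{-1/d}/\sqrt m,\qquad \Phi_k(h)=\hat E_mh+s_k\min_{\theta\in[-1,1]}\hat E_m|h-\theta|.$$
Let $H=\{x\in\mathbb R^S:\sum_ix_i=0\}$. By linear programming duality, for $h$ with values in $[-1,1]$,
$$\Phi_k(h)=\max\Big\{\tfrac1m\langle\mathbf 1+x,h\rangle:\ x\in H,\ \|x\|_\infty\le s_k\Big\}, \tag{2}$$
where the inner product is the sum over $S$.

**Lemma 1.** *Suppose that the problem has exponent $d\in[2,2L]$. With probability at least $1-\delta/2$, for all $k\le m$ and all $h\in\operatorname{conv}\mathcal F$,*
$$E_Nh\le\Phi_k(h)+C_1L^4a_k.$$

**Definition 3** (Barycenter search). Let $\mu$ be the centered Gaussian measure on $H$ with covariance $\tau^2I$, where $\tau^{-2}=8\log(4m)$. Start from $\mathcal K_0=H\cap[-1,1]^S$. At step $t$:

- Compute the barycenter $x_t$ of $\mu$ restricted to $\mathcal K_{t-1}$.
- Call the oracle with $q=(\mathbf 1+x_t)/m$, and let $f_t$ be its answer.
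- Set $\mathcal K_t=\{x\in\mathcal K_{t-1}:\langle x-x_t,f_t\rangle\ge0\}$.

**Lemma 2.** *Suppose that the problem has exponent $d\ge2$. Let $k\le m$ and $n_k=\lceil5k\log(4m)\rceil$. Then $\|x_t\|_2^2\le2k$ for all $t\le n_k$, and*
$$\min_{h\in\operatorname{conv}\{f_1,\dots,f_{n_k}\}}\Phi_k(h)\le\max_{t\le n_k}\tfrac1m\langle\mathbf 1+x_t,f^*\rangle+Aa_k.$$

### 4.2 The Risk Bound

**Definition 4** (Estimator). Put $\bar k=\min\{m,\lfloor T/(5\log(4m))\rfloor\}$. If $\bar k=0$ or $d>2L$, output plain ERM. Otherwise, run $n_{\bar k}\le T$ steps of barycenter search. For each $k\le\bar k$, let $h_k$ attain the minimum in Lemma 2. Output the mixture $\hat\pi$ corresponding to the $h_k$ that minimizes $\Phi_k(h_k)+C_1L^4a_k$.

**Theorem 1** (VC-type classes). *Let $d\ge2$ and $T\ge1$. On every problem with exponent $d$, with probability at least $1-\delta$, the estimator of Definition 4 satisfies*
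$$\mathcal E_N(\hat\pi)\le CL^5\,\Psi(\mathcal V^*,T).$$

**Remark 1.** The estimator does not use $\mathcal V^*$, and the bound does not depend on $N$. The theorem counts oracle calls and assumes exact barycenters. It makes no claim about the remaining running time.

**Remark 2.** The convex hull is a class of polynomial growth, with entropy of order $\varepsilon^{-2\rho}$ for $\rho=d/(d+2)$. At $\mathcal V^*=0$, the fixed-point bounds of [Xu and Zeevi, 2024; Zhu *et al.*, 2025] give
$$m^{-1/(1+\rho)}=m^{-1/2-1/(2d+2)}$$
for this class. Lemma 1 improves this to $m^{-1/2-1/d}$, which is needed to meet the lower bound below.

## 5 Lower Bounds for Reweighted Empirical Risk Minimization

**Theorem 2** (VC-type classes). *Let $u\ge m\ge m_0$, $2\le d\le m$, $T\ge1$ and $V\in[0,1]$. For every reweighting learner with budget $T$, there is a problem with exponent $d$, a unique minimizer and $\mathcal V^*\le V$ such that, with probability at least $1/4$,*
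$$\mathcal E_N\ge c\,\Psi(V,T)/\log m.$$
*The factor $1/\log m$ can be dropped if $V=0$ or $d\ge\log\min\{T,m\}$.*

**Theorem 3** (Classes of polynomial growth). *Let $u\ge m\ge m_0$ and $\rho\in(0,1)$. For every reweighting learner, with any budget, there is a problem with $\mathcal V^*=0$ and $\sup_Q\log\mathcal N(\varepsilon,\mathcal F,L_2(Q))\le\varepsilon^{-2\rho}$ such that, with probability at least $1/2$,*
$$\mathcal E_N\ge c_\rho\,m^{-1/2}(\log m)^{-1/(2\rho)}.$$
*Here $c_\rho>0$ depends only on $\rho$.*

**Remark 3.** At $\mathcal V^*=0$ and $m=u$, the rates compare as follows, up to logarithms. The last entry is the upper bound of [Zhu *et al.*, 2025].

| Learner | Exponent $d$ | Polynomial growth |
|---|---|---|
| Plain ERM | $\sqrt{d/m}$ | $m^{-1/2}$ |
| Best with $T\le m$ calls | $\sqrt{d/m}\;T^{-1/d}$ | $m^{-1/2}$ |
| Best with any number of calls | $\sqrt d\;m^{-1/2-1/d}$ | $m^{-1/2}$ |
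| Moment penalization | $d/m$ | $m^{-1/(1+\rho)}$ |

Improving on $\sqrt{d/m}$ by a factor $\alpha$ takes at least $(c\alpha)^d$ calls. For each fixed $d>2$, no budget reaches the rate $1/m$.

**Remark 4.** The obstruction is geometric. A hypothesis with nearly constant loss can be optimal on the population, while on the training set it is dominated by a mixture of noisy hypotheses. Weighted ERM then never returns it. The hard classes are not convex, so there is no conflict with the convex guarantees of [Duchi and Namkoong, 2019].

## 6 Lower Bounds for Polynomial-Time Learners

We now let the learner know the class and compute in any way, subject only to polynomial time.

In a *linear problem*, the data are $\mathbf z\in\{0,1\}^D$, the hypotheses are probability vectors, and $\ell(\mathbf w;\mathbf z)=\langle\mathbf w,\mathbf z\rangle$. We call the coordinates *experts*. The class contains all $D$ coordinate vectors. Hence ERM, on any data and with any real weights, is solved by scanning for the best expert.

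A learner receives the training vectors and may output any probability vector. In this section, $N=N(m)$ is any sequence with $2m\le N\le m^{O(1)}$.

**Theorem 4.** *Assume that there are one-way functions secure against polynomial-size circuits, and fix an integer $r\ge3$. There are linear problems with $D=m$ and $\log|\mathcal W_m|=O(m^{1/r})$, whose hypotheses are computable from their indices in time polynomial in $m$, with the following property. For every randomized polynomial-time learner and all large $m$, some population has $\mathcal V^*\le160/m$ and*
$$\Pr\Big(\mathcal E_N\ge\frac1{400\sqrt{m\log m}}\Big)\ge\frac12. \tag{3}$$
*On that population, moment penalization has excess risk $O(m^{-1+1/r})$ at any fixed confidence.*

The next class contains no cryptographic object. There are $n$ items, and each data point assigns a cost to every $r$-subset of them. A hypothesis is a set $U$ of items with $r\le|U|\le2k$. Its loss is the average cost of the $r$-subsets of $U$. We call this linear problem *subset selection of order $r$*. For $r=2$, it asks for a small group with low average pairwise cost.

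**Assumption 1** (Planted clique of order $r$). Let $p_n=O(n^{-2/3})$. Consider the uniformly random $r$-uniform hypergraph on $n$ vertices. In its planted version, each vertex joins a set independently with probability $p_n$, and all hyperedges inside that set are added. No polynomial-size circuit family distinguishes the two with advantage at least $1/2$ for infinitely many $n$.

For $r=2$, this is the planted clique conjecture in non-uniform form, with cliques well below the $\sqrt n$ threshold. For $r>2$, see [Luo and Zhang, 2020].

**Theorem 5.** *Let Assumption 1 hold for some $r\ge2$. Consider subset selection of order $r$ with $k=\lceil m^{1/(r+1)}\rceil$ and $n=k^3$. For every randomized polynomial-time learner and all large $m$, some population has $\mathcal V^*=O(m^{-r/(r+1)})$ and satisfies (3). On that population, moment penalization has excess risk $O(m^{-r/(r+1)}\log m)$ at any fixed confidence.*

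**Remark 5.** In both theorems, choosing the empirically best expert has excess risk $O(\sqrt{\log m/m})$. Plain ERM is therefore within a logarithmic factor of the best polynomial-time learner. The hard populations here have several minimizers, and only some have small variance. This is enough for Proposition 1.

## 7 Conclusion

For bounded VC-type classes with $2\le d\le m\le u$, formula (1) gives the best variance-dependent rate of mixtures of reweighted ERM solutions, up to logarithms. At small variance and for $d>2$, it is polynomially slower than moment penalization. Under standard assumptions, efficient ERM does not imply efficient variance adaptation by any other method either.

Two questions remain open: the exact logarithmic factors, and the corresponding rates for particular supervised losses that permit nonlinear aggregation or relabeled oracle calls.

## Appendix A: Standard Tools

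**Sampling without replacement.** Let $\varphi$ be convex and let $v_1,\dots,v_N$ be vectors. Then $\mathbb E\varphi(\sum_{i\in S}v_i)$ is at most its value under sampling with replacement [Hoeffding, 1963, Theorem 4, whose proof applies to vectors]. So the inequalities of Hoeffding and Bernstein hold for $S$. In addition, each of the following holds with probability at least $1-\delta$:
$$(E_N-\hat E_m)g\le\eta\hat E_mg^2+\frac{\log(1/\delta)}{\eta m}\qquad\text{if }\eta>0,\ \eta\|g\|_\infty\le\tfrac12, \tag{4}$$
$$\hat E_mg\le2E_Ng+\frac{b\log(1/\delta)}m\qquad\text{if }0\le g\le b, \tag{5}$$
$$\sup_{f\in\mathcal F}|(E_N-\hat E_m)f|\le C\sqrt{\frac{d+\log(1/\delta)}m}\qquad\text{for exponent }d. \tag{6}$$
Inequalities (4) and (5) follow by the Chernoff method. For (4), use $e^{-x-x^2}\le1-x$ on $[-\frac12,\frac12]$. For (5), use $e^x\le1+2x$ on $[0,1]$. Inequality (6) follows from symmetrization, Dudley's integral and the bounded-difference bound on the moment generating function.

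**Supremum-norm covers** [Alon *et al.*, 1997]. A class $\mathcal H$ *$\gamma$-shatters* a set of points if there are levels $b_i$ such that, for every sign vector $\sigma$, some $h\in\mathcal H$ has $\sigma_i(h_i-b_i)\ge\gamma$ on that set. Let $\operatorname{fat}_\gamma$ be the largest size of such a set. For $\mathcal H\subseteq[-1,1]^N$ and $\gamma\in(0,1]$,
$$\log\mathcal N(\gamma,\mathcal H,\|\cdot\|_\infty)\le C(1+\operatorname{fat}_{\gamma/8})\log^2(2N/\gamma). \tag{7}$$

**Grünbaum's inequality** [Lovász and Vempala, 2007]. Under a log-concave probability measure, every closed half-space containing the barycenter has probability at least $1/e$.

**Šidák's inequality** [Šidák, 1967]. For a centered Gaussian vector $(X_j)$,
$$\Pr(|X_j|\le c_j\text{ for all }j)\ge\prod_j\Pr(|X_j|\le c_j).$$

**Gaussian shifts.** If $Y=-Y\subseteq H$ and $x\in H$, then $\mu(x+Y)\ge e^{-\|x\|_2^2/(2\tau^2)}\mu(Y)$. This follows by averaging the density at $x+y$ and $x-y$.

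*Proof of Proposition 1.* Apply (4) to $g=\tilde f-\theta$. Take a union bound over cover points $\tilde f$, over $\theta$ in a $(1/m)$-grid of $[-1,1]$, and over dyadic $\eta\in[\frac1{8m},\frac14]$.

Given $f$, choose $\tilde f$ within $1/m$ of $f$ and $\theta$ within $1/m$ of $\hat E_mf$. Then $\hat E_mg^2\le2\widehat{\operatorname{Var}}(f)+8/m^2$. Optimizing $\eta$ gives
$$E_Nf\le\hat E_mf+C_0\sqrt{\Lambda\widehat{\operatorname{Var}}(f)/m}+C\Lambda/m\qquad\text{for all }f\in\mathcal F.$$
The right side is no larger at the estimator than at $f^*$. At $f^*$, bound $\hat E_mf^*$ by Bernstein's inequality and $\widehat{\operatorname{Var}}(f^*)\le\hat E_m(f^*-E_Nf^*)^2$ by (5). ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 1

We may assume $N\le m^3$. Otherwise, draw $S$ from a uniform intermediate sample of size $m^3$. By (6), replacing the population by this sample changes every $E_Nh$ by at most $C\sqrt{L/m^3}$. This error is absorbed because $a_k\ge1/m$.

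Put $p=2d/(d+2)\in[1,2)$, so that $1/p=1/2+1/d$.

**Step 1: covering the hull.** Suppose that $\operatorname{conv}\mathcal F$ $\gamma$-shatters $n\ge2$ points with levels $b$. Restrict all vectors to these points. Then
$$\sup_{f\in\mathcal F}\langle x,f-b\rangle\ge\gamma\|x\|_1\qquad\text{for all }x\in\mathbb R^n.$$

Let $\varepsilon=A(2/n)^{1/d}$. Some subspace of dimension at most $n/2$ lies within Euclidean distance $\varepsilon\sqrt n$ of every $f\in\mathcal F$. Indeed, take the span of an $\varepsilon$-cover, or $\{0\}$ if $\varepsilon>1$. Let $\Pi$ project onto its orthogonal complement, and take $x=\Pi\xi$ with $\xi$ standard Gaussian. Then $\mathbb E\langle x,b\rangle=0$ and
$$\mathbb E\|x\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\,\frac n2.$$
On the other hand, Dudley's integral gives
$$\mathbb E\sup_f\langle\xi,\Pi f\rangle\le C\sqrt n\int_0^{\varepsilon}\sqrt{d\log(A/t)}\,dt\le C\varepsilon\sqrt{n(d+\log n)}.$$
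Hence $\gamma\le Cn^{-1/p}\sqrt{d+\log n}$. Since $d+\log N\le CL$, we get $\operatorname{fat}_\gamma\le CL\gamma^{-p}$.

Let $\mathcal G=\{h-\theta:h\in\operatorname{conv}\mathcal F,\ |\theta|\le1\}$. By (7), for $\gamma\in[\frac1{2m},1]$ this class has a supremum-norm $\gamma$-cover of log-size at most $CL^3\gamma^{-p}$.

**Step 2: the chain.** Let $\gamma_j=2^{1-j}$ and $k_j=\gamma_j^{-p}$. Let $J$ be the first index with $\gamma_J\le m^{-1/p}$. Then $J\le CL$, and $1\le k_j\le4m$ for $1\le j\le J$.

For $g\in\mathcal G$, let $\tilde g_j$ be its approximant at scale $\gamma_j$, with $\tilde g_0=0$. Define
$$g_j=\operatorname{sign}(\tilde g_j)\,(|\tilde g_j|-\gamma_j)_+.$$
Pointwise, $g_j$ lies between $0$ and $g$, and $|g-g_j|\le2\gamma_j$. So the links $\Delta_j=g_j-g_{j-1}$ satisfy $|\Delta_j|\le\min\{|g|,4\gamma_j\}$. Summing two geometric series gives
$$\sum_j\Delta_j^2/\gamma_j\le16|g|. \tag{8}$$

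**Step 3: concentration.** Set $\eta_j=\sqrt{\max\{k,k_j\}/m}\,/(32\gamma_j)$, so that $\eta_j|\Delta_j|\le1/4$. Apply (4) with a union bound over $k$, over $j$ and over all links. This gives
$$(E_N-\hat E_m)\Delta_j\le\eta_j\hat E_m\Delta_j^2+CL^3\frac{\gamma_jk_j}{\sqrt{m\max\{k,k_j\}}}.$$
Since $\gamma_jk_j=k_j^{1/2-1/d}$ and $d\ge2$, the last term is at most $CL^3a_k$. For the first term there are two cases.

- If $k_j\le k$, then $\eta_j=s_k/(16\gamma_j)$. By (8), these terms sum to at most $s_k\hat E_m|g|$.
- If $k_j>k$, then $\eta_j\hat E_m\Delta_j^2\le16\eta_j\gamma_j^2\le k_j^{-1/d}/\sqrt m\le a_k$.

The remainder $g-g_J$ contributes at most $4\gamma_J\le4a_k$. Therefore
$$(E_N-\hat E_m)g\le s_k\hat E_m|g|+CL^4a_k.$$
For $g=h-\theta$, the left side does not depend on $\theta$. Minimizing over $\theta$ proves the lemma. ∎

### B.2 Proof of Lemma 2

Write $n=n_k$. Under $\mu$, each coordinate exceeds $1/2$ in absolute value with probability at most $1/(2m)$. So $\mu(\mathcal K_0)\ge1/2$, and Grünbaum's inequality gives $\mu(\mathcal K_{t-1})\ge e^{-n}$ for $t\le n$.

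By Jensen's inequality,
$$e^{\langle v,x_t\rangle}\mu(\mathcal K_{t-1})\le e^{\tau^2\|v\|_2^2/2}\qquad\text{for all }v\in H.$$
Taking $v=x_t/\tau^2$ gives $\|x_t\|_2^2\le2\tau^2n\le2k$.

By (2) and the minimax theorem, the minimum in the lemma equals $\min_{t\le n}\frac1m\langle\mathbf 1+x^\circ,f_t\rangle$ for some $x^\circ\in H$ with $\|x^\circ\|_\infty\le s_k$. The oracle guarantees $\langle\mathbf 1+x_t,f_t\rangle\le\langle\mathbf 1+x_t,f^*\rangle$. It therefore suffices to find $t\le n$ with
$$\langle x^\circ-x_t,f_t\rangle\le Ama_k. \tag{9}$$
If some $f_t$ is constant on $S$, then (9) is immediate. Otherwise every cut is proper, and Grünbaum's inequality gives $\mu(\mathcal K_n)\le(1-1/e)^n$.

Let $\varepsilon=Ak^{-1/d}\ge m^{-1/2}$. Choose at most $k$ centers in $[-1,1]^S$ so that each $f_t$ is within Euclidean distance $\varepsilon\sqrt m$ of a center $v_t$. If $\varepsilon>1$, the single center $0$ works. Let $Y$ be the set of $y\in H$ that satisfy:

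- $\|y\|_\infty\le1/2$;
- $|\langle y,v\rangle|\le\tau\varepsilon\sqrt m$ for every center $v$;
- $|\langle y,f_t-v_t\rangle|\le2\tau\varepsilon\sqrt m$ for every $t\le n$.

Šidák's inequality gives $\mu(Y)\ge\frac12(2\sqrt m)^{-k}(0.95)^n$. Since $\|x^\circ\|_2^2\le k/4$, the shift inequality gives
$$\mu(x^\circ+Y)\ge(4m)^{-k}\mu(Y)\ge(4m)^{-2k}(0.95)^n>(1-1/e)^n.$$
The last step uses $0.95/(1-1/e)>1.5$ and $5\log1.5>2$.

As $x^\circ+Y\subseteq\mathcal K_0$, some point $x^\circ+y$ with $y\in Y$ was removed at a step $t\le n$. For that step,
$$\langle x^\circ-x_t,f_t\rangle<|\langle y,f_t\rangle|\le3\tau\varepsilon\sqrt m\le Ama_k,$$
because $\tau\le1/4$. This is (9). ∎

### B.3 Proof of Theorem 1

If $d>2L$ or $\bar k=0$, then $\min\{T,m\}^{-1/d}\ge c/\sqrt L$. The claim for plain ERM then follows from (6).

Otherwise, write $V=\mathcal V^*\le1$ and $g=f^*-E_Nf^*$. Fix $k=\min\{\bar k,\lfloor V^{-d/(d+2)}\rfloor\}$, with $k=\bar k$ if $V=0$. Lemmas 1 and 2, the selection rule and $x_t\in H$ give
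$$\mathcal E_N(\hat\pi)\le\hat E_mg+\max_{t\le n_k}\tfrac1m\langle x_t,g\rangle+CL^4a_k.$$

If $V=0$, the first two terms vanish. If $V>0$, Bernstein's inequality gives $\hat E_mg\le C(\sqrt{VL/m}+L/m)$ with probability at least $1-\delta/4$.

For the second term, put $b=\sqrt{Vm/k}$. For real $x,y$ with $|x|\le1$,
$$|xy|\le bx^2+\min\{y^2/b,|y|\}.$$
The function $\min\{g^2/b,|g|\}$ lies in $[0,2]$ and has mean at most $V/b$. By (5) and $\|x_t\|_2^2\le2k$, with probability at least $1-\delta/4$,
$$\max_{t\le n_k}\tfrac1m\langle x_t,g\rangle\le\frac{2bk}m+\frac{2V}b+\frac{CL}m=4\sqrt{\frac{kV}m}+\frac{CL}m.$$

Finally, the choice of $k$ gives $\sqrt{kV}\le V^{1/(d+2)}$ and
$$k^{-1/d}\le2V^{1/(d+2)}+C\sqrt L\,\min\{T,m\}^{-1/d}.$$
Together with $1/m\le a_k$, this proves the theorem. ∎

## Appendix C: Proofs for Section 5

A class of $M$ hypotheses with losses in $[-b,b]$ is covered by one ball when $\varepsilon\ge2b$, and by $M$ balls always. In particular,
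$$b=M^{-1/d}\quad\Longrightarrow\quad\text{the class has exponent }d. \tag{10}$$

### C.1 Hiding a Constant Loss

**Lemma 3.** *Let $u\ge m$, $k\in\{1,\dots,m\}$, $b\in(0,1]$ and $t=\min\{T,m\}$. For every reweighting learner with budget $T$, there is a problem with $1024^kt+1$ hypotheses, losses in $[-b,b]$, a unique minimizer and $\mathcal V^*=0$, on which $\mathcal E_N=\frac b{24}\sqrt{k/m}$ with probability at least $1/2$.*

*Proof.* Draw a vector $\sigma$ as follows. Pair up $[N]$ uniformly at random, and give the two points of each pair opposite signs using a fair coin. If $N$ is odd, the unpaired point gets $0$. Thus $E_N\sigma=0$.

Let $\eta=\frac1{12}\sqrt{k/m}$. We claim that, for each fixed probability vector $q$ on $S$,
$$\Pr(\langle q,\sigma\rangle<-\eta)\ge32^{-k}. \tag{11}$$
Extend $q$ by zero outside $S$. Given the pairing, $\langle q,\sigma\rangle$ is a Rademacher sum with at most $m$ nonzero coefficients $\alpha_{\{i,j\}}=|q_i-q_j|$. Each training point is paired with a test point with probability at least $1/2$, so $\mathbb E\|\alpha\|_1\ge1/2$. Since $\|\alpha\|_1\le1$, we have $\|\alpha\|_1\ge1/4$ with probability at least $1/3$.

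Split the nonzero coefficients into $k$ groups $\alpha^{(l)}$ of size at most $2m/k$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32$ the sum over group $l$ is at most
$$-\tfrac12\|\alpha^{(l)}\|_2\le-\tfrac12\sqrt{k/(2m)}\,\|\alpha^{(l)}\|_1.$$
The groups are independent. So $\langle q,\sigma\rangle\le-\frac18\sqrt{k/(2m)}<-\eta$ with probability at least $\frac13(3/32)^k$. This proves (11).

Take $K=1024^kt$ independent copies $\sigma_j$, and set
$$f^*=0,\qquad f^{(j)}=\tfrac b2(\sigma_j+\eta).$$
Every mixture of the $f^{(j)}$ has excess risk $b\eta/2$. The oracle can return $f^*$ only on a query $q$ that satisfies
$$\langle q,\sigma_j\rangle\ge-\eta\quad\text{for all }j. \tag{12}$$

Condition on $S$ and on the learner's coins. We bound the probability that $f^*$ is ever returned by a compression argument [Littlestone and Warmuth, 1986].

*Case $T\le m$.* Suppose that $f^*$ is first returned at call $l$, and let $I$ be the set of indices returned earlier. Running the learner against $\{f^{(j)}:j\in I\}$ alone reproduces the first $l-1$ answers. So query $l$ is determined by $l$, $I$ and $(\sigma_j)_{j\in I}$.

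*Case $T>m$.* If some probability vector satisfies (12), take the one of least Euclidean norm. By the optimality conditions and Carathéodory's theorem, it remains the least-norm solution when only a set $I$ of at most $m$ constraints in (12) is kept. It is thus determined by $(\sigma_j)_{j\in I}$.

In either case there are at most $t(eK/t)^t$ candidate vectors, each independent of at least $K-t$ of the $\sigma_j$. By (11), the probability that any candidate satisfies (12) is at most
$$t(eK/t)^t\exp\big(-32^{-k}(K-t)\big)\le\exp\big(t(3+7k-32^k)\big)<\tfrac12.$$
Averaging over $(\sigma_j)$ gives a fixed problem. ∎

*Proof of Theorem 3.* Apply Lemma 3 with $k=1$ and $b=\frac12(\log(1024m+1))^{-1/(2\rho)}$. ∎

### C.2 Hiding a Mixture of Good Experts

Let $u\ge m\ge m_0$, and put
$$\Delta=\Big\lfloor\frac N{100\sqrt{m\log m}}\Big\rfloor,\qquad\kappa=\frac\Delta N\ge\frac1{200\sqrt{m\log m}}.$$
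Given a set $G\subseteq[D]$ of *good* experts, the *planted population* has independent columns. Column $j$ is uniform among the vectors in $\{0,1\}^N$ with $N_1=\lfloor N/2\rfloor-\Delta$ ones if $j\in G$, and with $N_0=\lfloor N/2\rfloor$ ones otherwise.

For nonempty $G$, the uniform mixture on $G$ is optimal. Any mixture $\pi$ exceeds its risk by $\kappa(1-\pi(G))$. The population variance of the uniform mixture on $G$ has expectation at most $1/(4|G|)$. By Markov's inequality,
$$\Pr\big(\text{this variance exceeds }5/|G|\big)\le0.05. \tag{13}$$

**Lemma 4.** *Let $D\le m^3$. Give each good expert the bit $1$, and each other expert an independent fair bit. There is a randomized map, not depending on $G$, that turns these bits into training columns whose law is within total variation $1/m$ of the planted law. If $N\le m^{O(1)}$, the map can be implemented in polynomial time with negligible error.*

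*Proof.* Consider a column with $n$ ones. Its training part equals a given $y\in\{0,1\}^m$ with $s$ ones with probability
$$\nu_n(y)=\binom u{n-s}\Big/\binom Nn.$$
Call $y$ *typical* if $s\ge mN_1/N-\sqrt{2m\log m}$. By Hoeffding's inequality, the atypical vectors have $\nu_{N_1}$-probability at most $m^{-4}$.

Put $\omega=\sqrt{2m\log m}+\kappa m$. For large $m$, we have $\omega\le N/8$ and $N_1\ge N/4$. Let $y$ be typical with $\nu_{N_1}(y)>0$, and let $N_1<n\le N_0$. Then $s\ge mn/N-\omega$, so
$$\frac{\nu_{n-1}(y)}{\nu_n(y)}=\frac{1-s/n}{1-(m-s)/(N-n+1)}\le\frac{u/N+4\omega/N}{u/N-2\omega/N}\le e^{16\omega/N}.$$
Multiplying over $n$ gives $\nu_{N_1}(y)\le e^{16\omega\kappa}\nu_{N_0}(y)\le e^{1/4}\nu_{N_0}(y)$ for large $m$.

Let $Q_1$ be $\nu_{N_1}$ conditioned on the typical set. Then $Q_1\le2\nu_{N_0}$, so $Q_0=2\nu_{N_0}-Q_1$ is a probability measure. Map a bit $\beta$ to a draw from $Q_\beta$. A fair bit yields exactly $\nu_{N_0}$, and the bit $1$ yields $\nu_{N_1}$ up to total variation $m^{-4}$. Summing over the columns gives the bound.

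Both measures are exchangeable, and the weight of each value of $s$ is computable in polynomial time. This gives the last claim. ∎

**Lemma 5.** *Let $D\le m^3$, and let each expert be good independently with probability $1/16$. Then $\Pr(|G|<D/32)\le64/D$. Moreover, every randomized rule that maps the training columns to a mixture $\pi$ satisfies*
$$\Pr(\pi(G)\ge1/2)\le1/4+1/m.$$

*Proof.* The first claim is Chebyshev's inequality. For the second, generate the columns from bits as in Lemma 4, at a cost of $1/m$. Given all the bits, each expert is good with probability at most $2/17<1/8$. So $\mathbb E\pi(G)\le1/8$, and Markov's inequality applies. ∎

### C.3 Proof of Theorem 2

Let $t=\min\{T,m\}$. Apply Lemma 3 with $k=\lfloor d\rfloor$ and
$$b=(1024^kt+1)^{-1/d}\ge t^{-1/d}/2048.$$
By (10), this gives the lower bound $c\sqrt{d/m}\,t^{-1/d}$ with $\mathcal V^*=0$. If $d\ge\log t$ or $V^{1/(d+2)}\le t^{-1/d}$, this is already of order $\Psi(V,T)$.

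In the remaining case, $d<\log m$ and $V^{-d/(d+2)}\le m$. It then suffices to prove the lower bound $cV^{1/(d+2)}/\sqrt{m\log m}$. Put
$$D=\lceil1280\,V^{-d/(d+2)}\rceil\le m^3,\qquad b=(D+1)^{-1/d}\ge cV^{1/(d+2)}.$$

Draw $G$ as in Lemma 5, and draw the planted population. The class consists of the $D$ columns multiplied by $b/2$, together with
$$f^*=\tfrac b2\,(\text{average of the good columns})+\zeta\,(-N,1,\dots,1),$$
where $\zeta>0$ is sufficiently small. For nonempty $G$, this class has exponent $d$ by (10), and $f^*$ is its unique minimizer.

By Lemma 5 and (13), with probability at least $0.9$ we have $|G|\ge D/32$ and
$$\mathcal V^*\le41\,b^2/D\le V.$$
Call such a problem *valid*.

Condition on any $S$ that omits the first point. On $S$, the vector $f^*$ is strictly larger than a mixture of the other hypotheses, so the oracle never returns it. The learner's output is therefore a randomized function of the training columns, and Lemma 5 applies.

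Since $\Pr(1\notin S)\ge1/2$, the problem is valid and $\mathcal E_N\ge b\kappa/4$ with probability at least
$$\tfrac12\big(0.9-\tfrac14-\tfrac1m\big)\ge\tfrac14.$$
Averaging gives a fixed valid problem. ∎

## Appendix D: Proofs for Section 6

In both theorems, the guarantee for moment penalization is Proposition 1 with $M=|\mathcal W|$. For Theorem 5, note that $\log|\mathcal W|=O(k\log m)$. It remains to prove (3).

### D.1 Proof of Theorem 4

By [Håstad *et al.*, 1999], one-way functions give a generator that stretches $\lambda$ bits to $4\lambda^r$ bits, and whose output polynomial-size circuits distinguish from uniform only with negligible advantage. Take $\lambda=\lceil m^{1/r}\rceil$.

Read the first $4m$ bits of a string as $m$ blocks of four. Let $G$ be the set of blocks equal to $1111$. The class $\mathcal W_m$ consists of the $m$ coordinate vectors and the uniform vectors on all nonempty sets $G$ that arise from the generator. Thus $|\mathcal W_m|\le m+2^\lambda$.

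Given a learner, consider the following test on strings. It forms $G$, samples the planted training columns and runs the learner to get $\pi$. It accepts if $|G|<m/32$ or $\pi(G)\ge1/2$.

By Lemma 5, the test accepts a uniform string with probability at most $1/4+o(1)$. The test has polynomial size, so the same holds for the generator's output.

Now draw a random seed and its planted population. By (13), with probability at least $0.7-o(1)$, the class contains a minimizer of variance at most $160/m$ and the learner has $\mathcal E_N\ge\kappa/2$. Averaging gives a fixed population that satisfies (3). ∎

### D.2 Proof of Theorem 5

Put each of the $n$ items into $U$ independently with probability $k/n=n^{-2/3}$. Let $G$ consist of the $r$-subsets of $U$, and draw the planted population. Here $D=\binom nr\le m^3$ for large $m$.

Call the population *valid* if $k/2\le|U|\le2k$ and the hypothesis $U$ has variance at most $5/|G|$. By (13), this has probability at least $0.95-o(1)$. A valid population has $\mathcal V^*=O(k^{-r})=O(m^{-r/(r+1)})$.

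Suppose that, for infinitely many $m$, a polynomial-time learner violates (3) on every valid population. On each such population, $\pi(G)>1/2$ with probability greater than $1/2$.

**Finding one planted vertex.** The hyperedge indicators of a planted hypergraph on $n$ vertices are exactly the bits of Lemma 4. Convert them to training columns and run the learner. Draw an $r$-subset from $\pi$ and output one of its vertices. For large $m$, this vertex lies in $U$ with probability at least $0.95/4-o(1)\ge1/5$.

**Detection.** Let $B$ be a large constant multiple of $10$. Take a hypergraph on $Bn$ vertices, with planting probability $n^{-2/3}$. Split its vertices into $B$ blocks of size $n$, and run the procedure above on each block. Accept if the $B$ selected vertices contain a clique of size $B/10$. This check has constant size.

In the planted case, the blocks are independent. For large $B$, at least $B/10$ of the selected vertices are planted with probability at least $0.9$.

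In the unplanted case, the hyperedges among the selected vertices cross blocks and were never examined. They are therefore independent fair bits. The test accepts with probability at most $2^B\,2^{-\binom{B/10}r}\le0.1$ for large $B$.

The test has advantage at least $0.8$ for infinitely many sizes. Fixing its coins gives circuits that contradict Assumption 1. ∎

## References

[Alon *et al.*, 1997] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

[Ball and Pajor, 1990] K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.

[Berthet and Rigollet, 2013] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

[Brennan *et al.*, 2018] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

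[Chen *et al.*, 2017] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. In *NeurIPS*, 2017.

[Decatur *et al.*, 1999] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 1999.

[Duchi and Namkoong, 2019] J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 2019.

[Foster and Syrgkanis, 2023] D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.

[Håstad *et al.*, 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[Hazan and Koren, 2016] E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

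[Kuelbs and Li, 1993] J. Kuelbs and W. Li. Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis*, 1993.

[Levin, 1965] A. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.

[Littlestone and Warmuth, 1986] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[Lovász and Vempala, 2007] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[Luo and Zhang, 2020] Y. Luo and A. Zhang. Open problem: Average-case hardness of hypergraphic planted clique detection. In *COLT*, 2020.

[Ma and Wu, 2015] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

[Matoušek, 1995] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 1995.

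[Maurer and Pontil, 2009] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

[Newman, 1965] D. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 1965.

[Šidák, 1967] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 1967.

[Siegel and Xu, 2022] J. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 2022.

[Tolstikhin *et al.*, 2014] I. Tolstikhin, G. Blanchard, and M. Kloft. Localized complexities for transductive learning. In *COLT*, 2014.

[van der Vaart and Wellner, 1996] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Vapnik, 1998] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[Wang *et al.*, 2024] L. Wang, A. Krishnamurthy, and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. In *AISTATS*, 2024.

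[Xu and Zeevi, 2024] Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. *Mathematics of Operations Research*, 2024.

[Yang, 2026] Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.

[Zhu *et al.*, 2025] B. Zhu, S. Li, and Y. Liu. Towards improved risk bounds for transductive learning. In *IJCAI*, 2025.
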